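\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\T}{{\sf T}}
\newcommand{\RR}{\mathbb{R}}\newcommand{\EE}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbf{C}}\newcommand{\D}{\mathbf{D}}\newcommand{\G}{\mathbf{G}}
\renewcommand{\H}{\mathbf{H}}\newcommand{\I}{\mathbf{I}}\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}\newcommand{\Q}{\mathbf{Q}}\newcommand{\R}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\W}{\mathbf{W}}\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}\newcommand{\w}{\mathbf{w}}\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\bt}{\mathbf{t}}\newcommand{\ff}{\mathbf{f}}
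\newcommand{\mm}{\mathbf{m}}\newcommand{\oo}{\mathbf{o}}\newcommand{\zo}{\mathbf{0}}
\newcommand{\bmu}{\boldsymbol{\mu}}\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bxi}{\boldsymbol{\xi}}\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bphi}{\boldsymbol{\phi}}\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\btheta}{\boldsymbol{\theta}}\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\eps}{\varepsilon}\newcommand{\cU}{\mathcal{U}}\newcommand{\cF}{\mathcal{F}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{Hessian Eigenspectra of Nonlinear Models\\ under Worst-Case Parameter Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a parameter chosen independently of the data, the Hessian eigenspectrum of a high
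dimensional generalized linear model consists of a bulk and a few informative spikes.
Arguments in optimization, however, involve \emph{every} point of a neighborhood. We
therefore ask which spectra occur within distance $r$ of a given parameter. We answer this
for the extreme eigenvalues, exactly to first order in $r$, for Gaussian features with
general mean and covariance and a sample size proportional to the dimension. At a stable
edge of the bulk, the top eigenvalues undergo a common shift $a$ and individual shifts
$b_j\ge0$. The attainable shifts are precisely those with $a^2/A+\sum_jb_j^2/B\le r^2$,
for two explicit constants $A$ and $B$. Every small ball thus contains points with any
prescribed number of uninformative spikes. Moreover, the largest eigenvalue has a conical
singularity: it can be raised at rate $\sqrt{A+B}$ but lowered only at rate $\sqrt A$.
An isolated spike, in contrast, responds linearly. We also find the sharp sample size at
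which a non-convex loss becomes convex on a ball of dimension-free radius.
\end{abstract}

\section{Introduction}

The extreme eigenvalues of the Hessian $\H(\w)$ of a loss are among its most used
summaries. The largest one, called the sharpness, limits the step size of gradient
descent \cite{cohen}. The smallest one decides local convexity. Eigenvalues that stand
apart from the rest are read as evidence of structure in the data, and their eigenvectors
serve as estimators \cite{luli,mm}.

For a broad family of nonlinear models, Liao and Mahoney \cite{lm} computed the limiting
Hessian eigenspectrum when the dimension $p$ and the sample size $n$ are comparable. They
found a bulk, together with spikes carried by three directions, which come from the
feature mean, the true parameter, and the point $\w$ itself. That point is fixed before
the data are drawn. Smoothness and convexity constants, on the other hand, are extrema
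over a region, and the points that attain them depend on the data. The distinction
vanishes when $n\gg p\log p$ \cite{mbm}, but not when $n$ is proportional to $p$. How far
can the extreme eigenvalues move in a small ball around $\w$, and how many spikes can
appear there?

\subsection{Our approach}

We use the generalized generalized linear model (G-GLM) of \cite{lm}. The pairs
$(\x_i,y_i)$ are i.i.d., with $\x_i\sim\mathcal N(\bmu,\C)$ in $\RR^p$, and the
conditional law of $y_i\in\RR$ depends on $\x_i$ only through $\w_*^\T\x_i$. The empirical
loss $\frac1n\sum_i\ell(y_i,\w^\T\x_i)$ has Hessian
\begin{equation}\label{eq:H}
\H(\w)=\frac1n\sum_{i=1}^n\ell''(y_i,\w^\T\x_i)\,\x_i\x_i^\T ,
\end{equation}
where primes on $\ell$ are derivatives in the second argument. We fix $\w$ and study
$\H(\w+\vv)$ simultaneously for all $\|\vv\|\le r$, letting first $n,p\to\infty$ and then
$r\to0$.

Classical eigenvalue perturbation theory does not apply in this order of limits. The gaps
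at the edge of the bulk vanish. Also, a perturbation of size $n^{-1/2}$ along one sample
can change \eqref{eq:H} by order one in spectral norm. We work instead with Rayleigh
quotients. The gradient of $\w\mapsto\uu^\T\H(\w)\uu$ is
\begin{equation}\label{eq:grad}
\frac1n\sum_{i=1}^n\ell'''(y_i,\w^\T\x_i)\,(\uu^\T\x_i)^2\,\x_i .
\end{equation}
We show that a truncated version of \eqref{eq:grad} controls the whole ball. We then show
that, for \emph{all} unit vectors $\uu,\uu'$ with Rayleigh quotients near the edge, these
truncated gradients have inner product close to $A+B(\uu^\T\uu')^2$. Orthogonal edge
directions therefore share one gradient component, and each has a further component of
its own, along which it can be moved separately.

\subsection{Our main contributions}

We establish:
\begin{enumerate}
\item the set of all configurations of the top $k$ eigenvalues that occur in a small
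ball, when the spectrum at the center ends at a stable edge (Theorem~\ref{theo:main} and
Corollary~\ref{coro:rates});
\item the linear response of an isolated spike (Theorem~\ref{theo:spike}), so that the
emergence of a spike is also a transition in the differentiability of the sharpness; and
\item the sharp threshold on $p/n$ for convexity on a ball of dimension-free radius
(Theorem~\ref{theo:convex}).
\end{enumerate}
The first result rests on:
\begin{enumerate}\setcounter{enumi}{3}
\item a deterministic equivalent for nonlinear statistics such as \eqref{eq:grad},
uniform over all approximate edge eigenvectors (Theorem~\ref{theo:tool}).
\end{enumerate}

\subsection{Notation and organization of the paper}

\paragraph{Notation.}
Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. On $\RR^n$ we use
$\langle\mathbf a,\mathbf b\rangle_n=\mathbf a^\T\mathbf b/n$ and the associated norm
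$\|\cdot\|_n$. We write $(s)_+=\max(s,0)$. An event holds w.h.p.\ if its probability tends
to one. Terms $o_P(1)$ tend to zero in probability, uniformly in the vectors being
quantified over. The constant $K$ may change from line to line. It may depend on the model
and on fixed test functions, and any further dependence is shown by a subscript.

\paragraph{Organization of the paper.}
Section~\ref{sec:background} reviews earlier work and the results that we use.
Section~\ref{sec:main} states the theorems, Section~\ref{sec:discuss} applies them to
specific models, and Section~\ref{sec:conclusion} concludes. All proofs are in the
appendices.

\section{Background and Preliminaries}\label{sec:background}

\subsection{Related work}

\paragraph{Hessian eigenspectra at one point.}
Spikes of matrices of the form \eqref{eq:H} were characterized in \cite{luli,mm} for
isotropic features, in \cite{lm} for the G-GLM, and in \cite{bghj} for mixture models.
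Particular data-dependent points have been treated since. Montanari and Wang \cite{mw}
determine the bulk and the outliers after finitely many gradient steps. The Kac--Rice
analyses \cite{mbb,ams,ms,mbb2} concern critical points. We instead describe all points
of a ball.

\paragraph{Uniform control of the Hessian.}
Mei, Bai and Montanari \cite{mbm} prove uniform convergence to the population Hessian for
$n\gg p\log p$. In the proportional regime, Celentano \cite{celentano} and Huang
\cite{huang} use Gaussian comparison to show that Hessians of TAP free energies keep their
sign on a small ball. The use of Gaussian comparison for this purpose comes from their
work, which does not address the rate at which eigenvalues move. Liu, Wang and Wu
\cite{lww} show that the phase retrieval loss is not locally convex when $n=o(p\log p)$,
by perturbing the parameter along one sample. We use the same device for the negative half
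of Theorem~\ref{theo:convex}. Montanari and Zhou \cite{mz} bound the Wasserstein distance
between a Gaussian and any one-dimensional projection of Gaussian data.
Lemma~\ref{lem:edge} below is a stability estimate for a bound of this kind.

\paragraph{The gradient of the sharpness.}
This gradient drives the self-stabilization of gradient descent described in \cite{dnl}.
It is classical that $\lambda_1$ is in general nonsmooth at a multiple eigenvalue, with a
subdifferential generated by gradients of Rayleigh quotients \cite{lo}.
Theorem~\ref{theo:main} shows that a bulk edge acts as an eigenvalue of infinite
multiplicity, and computes the corresponding set. To our knowledge, this local description
is new even for $\bmu=\zo$ and $\C=\I_p$.

\subsection{The Hessian at a fixed parameter}

Let $(\x,y)$ be a generic sample, and put $h=\w^\T\x$ and $g=\ell''(y,h)$. A subscript $i$
refers to the $i$th sample. Thus $\H=\H(\w)=\frac1n\X\D\X^\T$, with $\X=[\x_1,\dots,\x_n]$
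and $\D=\diag(g_i)$. Under Assumption~\ref{ass:high} below, we use two facts from
\cite[Theorems 1 and 4]{lm}. First, the empirical spectral measure of $\H$ converges
weakly, almost surely, to a deterministic measure $\nu$. Second, if $g\ge0$ and $z<0$, then
$\frac1n\tr\C(\H-z\I_p)^{-1}-\delta(z)\to0$ almost surely, where $\delta(z)>0$ solves
\begin{equation}\label{eq:delta}
\delta(z)=\frac1n\tr\C\Big(\EE\Big[\frac{g}{1+g\delta(z)}\Big]\C-z\I_p\Big)^{-1}.
\end{equation}
We also have $\|\X\|\le K\sqrt n$ w.h.p., so $\nu$ has compact support. We set
$\lambda_+=\max\supp\nu$.

\subsection{Gaussian comparison}

Let $\Z\in\RR^{p\times n}$, $\bxi\in\RR^n$ and $\bzeta\in\RR^p$ have independent standard
Gaussian entries. For every $\sigma$-compact set $\mathcal K\subset\RR^p\times\RR^n$,
\begin{equation}\label{eq:gordon}
\PP\big(\exists(\mathbf a,\mathbf b)\in\mathcal K:\ \Z^\T\mathbf a=\mathbf b\big)\le
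2\,\PP\big(\exists(\mathbf a,\mathbf b)\in\mathcal K:\
\big\|\mathbf b-\|\mathbf a\|\bxi\big\|\le\bzeta^\T\mathbf a\big).
\end{equation}
For compact $\mathcal K$ this is Gordon's min-max inequality \cite{gordon,toh}, applied to
$\min_{\mathcal K}\max_{\|\oo\|=1}\oo^\T(\Z^\T\mathbf a-\mathbf b)$. The general case
follows by taking increasing unions.

\section{Main Results}\label{sec:main}

We treat the edge of the bulk in Section~\ref{subsec:edge}, isolated eigenvalues in
Section~\ref{subsec:spike}, and convexity in Section~\ref{subsec:convex}. The main
technical result is in Section~\ref{subsec:tool}. Statements on the top of the spectrum
apply to the bottom after replacing $\ell$ by $-\ell$. The following is assumed throughout.

\begin{Assumption}[High dimensional regime]\label{ass:high}
As $n\to\infty$, $p/n\to c\in(0,\infty)$. The quantities $\bmu,\w,\w_*,\C,\C^{-1}$ are
deterministic with bounded norms, and the spectral measure of $\C$ converges. The law of
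$(y,h)$ does not depend on $n$. With $\mathcal Y$ the support of $y$, the functions
$\ell'',\ell''',\ell''''$ are bounded and continuous on $\mathcal Y\times\RR$.
\end{Assumption}

Let $g_{\max}$ and $g_{\min}$ be the supremum and infimum of $\ell''$ on
$\mathcal Y\times\RR$. For $\tau>0$ with $\tau g_{\max}<1$, define
\[
\sigma=\frac1{1-\tau g},\qquad \M_\tau=\EE[g\sigma\,\x\x^\T].
\]

\subsection{Eigenvalues at the edge of the bulk}\label{subsec:edge}

\begin{Assumption}[Stable edge]\label{ass:edge}
We have $\nu(\{\lambda_+\})=0$ and $\PP(\ell'''(y,h)\neq0)>0$. There are constants
$\tau,\gamma>0$ with $\tau g_{\max}<1$ such that $\lambda_+\I_p-\M_\tau\succeq\gamma\I_p$
for large $n$, and $\R=(\lambda_+\I_p-\M_\tau)^{-1}$ satisfies $\frac1n\tr\C\R\to\tau$.
\end{Assumption}

In the language of \cite{lm}, $\tau=-\delta(\lambda_+)$, the matrix $-\R$ is the
deterministic equivalent of the resolvent at the edge, and the trace condition is the
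fixed point equation \eqref{eq:delta}. The lower bound by $\gamma$ excludes a spike at or
beyond the edge. The condition $\tau g_{\max}<1$ prevents a single sample from creating
one. The assumption is verified for logistic models in Section~\ref{sec:discuss}. Put
\begin{equation}\label{eq:rho}
q=\frac{\tr(\C\R\C\R)}{\tr(\C\R^2)},\qquad \rho=q\,\sigma^2\,\ell'''(y,h),\qquad
\G_0=\frac1n\sum_{i=1}^n\rho_i\x_i ,
\end{equation}
and
\begin{equation}\label{eq:AB}
A=\big\|\EE[\rho\,\x]\big\|^2+\frac{\tr\C}{n}\,\EE[\rho^2],\qquad
B=\frac{2\tr\C}{n}\,\EE[\rho^2].
\end{equation}
The deterministic numbers $q,A,B$ may depend on $n$, but they stay bounded away from zero
and infinity. We split the displacement of each eigenvalue into a common and an individual
part:
\[
\lambda_j(\H(\w+\vv))=\lambda_++a(\vv)+b_j(\vv),\qquad a(\vv)=\G_0^\T\vv .
\]

\begin{Theorem}[All edge spectra in a small ball]\label{theo:main}
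Let Assumptions~\ref{ass:high} and~\ref{ass:edge} hold, and fix $k\ge1$ and $\eps>0$.
There is $r_0>0$ such that, for each fixed $r\in(0,r_0]$, the following hold w.h.p.
\begin{enumerate}
\item[(i)] Every $\vv$ with $\|\vv\|\le r$ satisfies $b_k(\vv)\ge-\eps r$ and
\[
\frac{a(\vv)^2}{A}+\frac1B\sum_{j=1}^kb_j(\vv)^2\le\|\vv\|^2+\eps r^2 .
\]
\item[(ii)] For all $a\in\RR$ and $b_1\ge\dots\ge b_k\ge0$ with
$a^2/A+\sum_jb_j^2/B\le r^2$, there is $\vv$ with $\|\vv\|\le r$ such that
$|a(\vv)-a|\le\eps r$ and $|b_j(\vv)-b_j|\le\eps r$ for all $j\le k$.
\item[(iii)] Given a deterministic unit vector $\btheta$, for all $\|\vv\|\le r$, each of
the top $k$ unit eigenvectors $\uu$ of $\H(\w+\vv)$ satisfies $(\btheta^\T\uu)^2\le Kr$.
\end{enumerate}
\end{Theorem}

Optimizing $a+b$ subject to $a^2/A+kb^2/B\le r^2$ and $b\ge0$ gives the range of each
eigenvalue. Below, $o(r)$ denotes an error that is w.h.p.\ at most $\eps r$ in absolute
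value, for any $\eps>0$ and any fixed $r\le r_0(k,\eps)$.

\begin{Corollary}[Extreme rates]\label{coro:rates}
In the setting of Theorem~\ref{theo:main},
\[
\max_{\|\vv\|\le r}\lambda_k(\H(\w+\vv))=\lambda_++r\sqrt{A+B/k}+o(r),\qquad
\min_{\|\vv\|\le r}\lambda_k(\H(\w+\vv))=\lambda_+-r\sqrt A+o(r).
\]
\end{Corollary}

\begin{Remark}[A conical singularity]
A differentiable function rises and falls at the same maximal rate. For the sharpness, the
ratio of the two rates is $\sqrt{1+B/A}\in(1,\sqrt3]$. It equals $\sqrt3$ whenever
$\EE[\rho\,\x]=\zo$, whatever the loss, the covariance and the ratio $c$. For a
deterministic $\vv$ we have $a(\vv)=\vv^\T\EE[\rho\,\x]+o_P(1)$, so the terms with
$\tr\C/n$ in \eqref{eq:AB} measure the effect of adapting $\vv$ to the data.
\end{Remark}

\begin{Remark}[Uninformative spikes]
Apply part (ii) with $k+1$ eigenvalues, $a=b_{k+1}=0$ and $b_1=\dots=b_k=r\sqrt{B/k}$. This
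gives a point within distance $r$ of $\w$ at which $k$ eigenvalues are separated from all
the others by a gap $r\sqrt{B/k}+o(r)$. By part (i) this gap is optimal. By part (iii) the
eigenvectors are nearly orthogonal to $\bmu$, $\w_*$ and $\w$. The proof constructs the
point explicitly from the data and the top eigenvectors of $\H(\w)$.
\end{Remark}

\subsection{Isolated eigenvalues}\label{subsec:spike}

At a spike $z$, the matrix $z\I_p-\M_\tau$ becomes singular. We therefore weaken
Assumption~\ref{ass:edge}.

\begin{Definition}\label{def:dom}
A level $z\in\RR$ is \emph{dominating} if there is $\tau>0$ with $\tau g_{\max}<1$ such
that, for every $z'>z$ and all large $n$, we have $z'\I_p-\M_\tau\succ\zo$ and
$\frac1n\tr\C(z'\I_p-\M_\tau)^{-1}\le\tau$.
\end{Definition}

Under Assumption~\ref{ass:edge}, the level $\lambda_+$ is dominating, with the same $\tau$.

\begin{Theorem}[Linear response of a spike]\label{theo:spike}
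Let $z$ be dominating. Suppose that $\lambda_1(\H)=z+o_P(1)$ and that
$\lambda_2(\H)\le z-\gamma$ w.h.p.\ for some $\gamma>0$. For each fixed $r\in(0,1]$ there
is a random vector $\G_\star$ such that, w.h.p.,
\[
\max_{\|\vv\|\le r}\big|\lambda_1(\H(\w+\vv))-z-\G_\star^\T\vv\big|\le Kr^{3/2}.
\]
In particular, the largest increase and the largest decrease of $\lambda_1$ over the ball
agree up to $O(r^{3/2})$.
\end{Theorem}

\subsection{Convex neighborhoods}\label{subsec:convex}

When a single sample can create an outlier, the extreme eigenvalue jumps within distance
$O(n^{-1/2})$. The next result determines when such a jump destroys convexity.

\begin{Theorem}[Threshold for local convexity]\label{theo:convex}
Suppose that $g\ge0$ almost surely and that $g_{\min}<0$. Let
\[
c_\star=\EE\Big[\frac{g}{g+|g_{\min}|}\Big].
\]
\begin{enumerate}
\item[(i)] If $c<c_\star$, there are $r,\eps>0$ such that, w.h.p.,
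$\H(\w+\vv)\succeq\eps\I_p$ for all $\|\vv\|\le r$.
\item[(ii)] If $c>c_\star$, there is $\eps>0$ such that, for every $k$, w.h.p.\
$\H(\w+\vv)$ has $k$ eigenvalues below $-\eps$ for some $\vv$ with
$\|\vv\|\le K_k/\sqrt n$.
\end{enumerate}
\end{Theorem}

\subsection{Technical tool: a uniform deterministic equivalent}\label{subsec:tool}

For $\uu\in\RR^p$ let $\hat t_i(\uu)=\uu^\T\x_i/(\sqrt q\,\sigma_i)$. Define the set of
approximate edge eigenvectors
\[
\cU_\eta=\{\uu:\ \|\uu\|=1,\ \uu^\T\H\uu\ge\lambda_+-\eta\}.
\]

\begin{Theorem}[Nonlinear statistics of edge vectors]\label{theo:tool}
Let Assumptions~\ref{ass:high} and~\ref{ass:edge} hold. Let $F:\RR^2\to\RR$ be bounded and
Lipschitz, with $F(-s,-s')=F(s,s')$. For every $\eps>0$ there is $\eta>0$ such that,
w.h.p., for all $\uu,\uu'\in\cU_\eta$,
\[
\left|\,\Big\|\frac1n\sum_{i=1}^n\rho_iF\big(\hat t_i(\uu),\hat t_i(\uu')\big)\x_i\Big\|^2
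-\big\|\EE[\rho\,\x]\big\|^2\big(\EE F(\xi,\xi')\big)^2
-\frac B2\,\EE\big[F(\xi,\xi')^2\big]\right|\le\eps ,
\]
where $\xi,\xi'$ are jointly Gaussian and standard, with correlation $\uu^\T\uu'$.
\end{Theorem}

The norm is thus the one we would get if the pairs $(\hat t_i(\uu),\hat t_i(\uu'))$ were
i.i.d.\ Gaussian and independent of the data. The symmetry of $F$ makes the coefficient
vector asymptotically orthogonal to the directions constrained by the eigenvector equation.

\section{Examples and Discussion}\label{sec:discuss}

The two corollaries below are derived in Appendix~\ref{app:models}.

\subsection{Spikes without signal: the logistic model}

\begin{Corollary}\label{coro:logistic}
Let $y\in\{-1,1\}$, $\ell(y,h)=\ln(1+e^{-yh})$, $\bmu=\zo$, $\C=\I_p$ and $\w\ne\zo$. Then
Assumption~\ref{ass:edge} holds for every $c$. The number $\tau$ is the unique solution in
$(0,4)$ of $\EE[(\tau g\sigma)^2]=c$, and $\lambda_+=c/\tau+\EE[g\sigma]$. Up to $o(1)$,
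the constants $A,B$ are given by \eqref{eq:AB} with $\rho=-g\sigma^2\tanh(h/2)$.
\end{Corollary}

In this model, the spike found in \cite{lm} lies to the left of the bulk. No fixed
parameter has a spike on the right (Lemma~\ref{lem:lin}). Yet every nonzero parameter has,
arbitrarily close to it, points with any given number of isolated eigenvalues on the right.

\subsection{Spike due to data signal: a transition in differentiability}

\begin{Corollary}\label{coro:offset}
Consider the logistic loss with a fixed intercept, $\ell(y,h)=\ln(1+e^{-y(h+h_0)})$, where
$1<\cosh^2(h_0/2)<1+1/\sqrt c$. Let $\w=\w_*=\zo$, $\C=\I_p$ and $\|\bmu\|^2=\vartheta$. If
$\vartheta<\sqrt c$, then $\lambda_+=(1+\sqrt c)^2/(4\cosh^2(h_0/2))$ and
\begin{align*}
\max_{\|\vv\|\le r}\lambda_k(\H(\vv))
&=\lambda_+\Big(1+r\,|\tanh(h_0/2)|\sqrt{\vartheta+c+2c/k}\Big)+o(r),\\
\min_{\|\vv\|\le r}\lambda_k(\H(\vv))
&=\lambda_+\Big(1-r\,|\tanh(h_0/2)|\sqrt{\vartheta+c}\Big)+o(r).
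\end{align*}
If $\vartheta>\sqrt c$, then Theorem~\ref{theo:spike} applies.
\end{Corollary}

The conical singularity therefore disappears exactly at the classical threshold
$\vartheta=\sqrt c$ for the emergence of a spike \cite{bbp,lm}.

\subsection{Robust regression}

Let $y=\w_*^\T\x$ and $\w=\w_*$, with the Cauchy loss
$\ell(y,h)=\frac12\ln(1+(y-h)^2)$. Then $g=1$ and $g_{\min}=-1/8$, so $c_\star=8/9$ for
every $\bmu$ and $\C$. For $8/9<c<1$ the Hessian at the true parameter has bounded
condition number, but convexity is lost within distance $O(n^{-1/2})$.

\section{Conclusions}\label{sec:conclusion}

We determined, to first order in the radius, all configurations of extreme Hessian
eigenvalues near a fixed parameter with a stable edge. Two constants describe them, and
both are computed from the deterministic equivalent at the center. Our results leave open
balls of large radius, radii that shrink with $n$, and balls centered at a trained
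parameter. The last case would connect the cone found here with the dynamics of gradient
descent at the edge of stability.

\appendix

\section{Proofs}

We first derive three lemmas from Gaussian comparison. We then prove
Theorem~\ref{theo:tool}, and finally Theorems~\ref{theo:main}--\ref{theo:convex}.

\subsection{Comparison estimates}

We use the decomposition of \cite{lm}. Let $\mathbf P$ be the orthogonal projection onto
the span of $\C^{1/2}\w_*$ and $\C^{1/2}\w$. Put
\[
\balpha_i=\bmu+\C^{1/2}\mathbf P\C^{-1/2}(\x_i-\bmu),\qquad
\X_0=[\balpha_1,\dots,\balpha_n],\qquad \bS=\C^{1/2}(\I_p-\mathbf P).
\]
Let $\cF$ be generated by the pairs $(\balpha_i,y_i)$. Then $h_i,g_i,\sigma_i,\rho_i$ are
$\cF$-measurable. After enlarging the probability space, $\X=\X_0+\bS\Z$, with $\Z$
standard Gaussian and independent of $\cF$. The $\balpha_i$ lie in the space $\mathcal V$
spanned by $\bmu,\C\w_*,\C\w$, and all moments of $\|\balpha_i\|$ are bounded. The matrix
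$\C-\bS\bS^\T$ is positive semidefinite with range in $\mathcal V$, and
$\M_\tau=\EE[g\sigma(\balpha\balpha^\T+\bS\bS^\T)]$.

Let $z$ be a dominating level. Under Assumption~\ref{ass:edge} we take $z=\lambda_+$ and
$q$ as in \eqref{eq:rho}. Otherwise we take $q=1$ in the definitions of $\rho_i$ and
$\hat t_i$. In both cases $1/K\le q,\sigma_i\le K$. Write
\[
e(\uu)=z\|\uu\|^2-\uu^\T\H\uu .
\]

Take $\bxi,\bzeta$ as in \eqref{eq:gordon}, independent of $\cF$. Call a pair
$(\uu,\bt)\in\RR^p\times\RR^n$ \emph{feasible} if
\[
\|\uu\|=1\quad\text{and}\quad\|\bt-\mm\|\le\bzeta^\T\bS^\T\uu,\qquad\text{where }
\mm=\X_0^\T\uu+\|\bS^\T\uu\|\,\bxi .
\]
For any continuous function $\Theta(\uu,\bt)$ determined by $\cF$,
\begin{equation}\label{eq:transfer}
\sup_{\text{feasible}}\Theta\le o_P(1)\quad\Longrightarrow\quad
\sup_{\|\uu\|=1}\Theta(\uu,\X^\T\uu)\le o_P(1).
\end{equation}
To see this, condition on $\cF$ and apply \eqref{eq:gordon} to the image of
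$\{\|\uu\|=1,\ \Theta\ge\eps\}$ under $(\uu,\bt)\mapsto(\bS^\T\uu,\bt-\X_0^\T\uu)$.

For a feasible pair, write $e=z-\frac1n\sum_ig_it_i^2$. This expression equals $e(\uu)$
when $\bt=\X^\T\uu$. Completing the square gives
\[
g_it_i^2=\tau^{-1}(t_i-m_i)^2+g_i\sigma_im_i^2-(\tau^{-1}-g_i)(t_i-\sigma_im_i)^2 .
\]
Since $\dim\mathcal V\le3$, the law of large numbers gives
$\frac1n\sum_ig_i\sigma_im_i^2=\uu^\T\M_\tau\uu+o_P(1)$, uniformly in $\uu$. Hence all
feasible pairs satisfy
\begin{equation}\label{eq:master}
\uu^\T\N\uu+\frac1n\sum_i(\tau^{-1}-g_i)(t_i-\sigma_im_i)^2\le e+o_P(1),\qquad
\N=z\I_p-\M_\tau-\frac{\bS\bzeta\bzeta^\T\bS^\T}{n\tau}.
\end{equation}
Moreover $\N\succeq-o_P(1)\I_p$. Indeed, fix $z'>z$ and let $\R'=(z'\I_p-\M_\tau)^{-1}$.
This matrix is bounded, by Definition~\ref{def:dom} at the level $(z+z')/2$. The vector
$\bpsi=\R'^{1/2}\bS\bzeta/\sqrt{n\tau}$ satisfies
$\|\bpsi\|^2=\frac1{n\tau}\tr\C\R'+o_P(1)\le1+o_P(1)$. Therefore
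\begin{equation}\label{eq:N}
\N+(z'-z)\I_p=\R'^{-1/2}(\I_p-\bpsi\bpsi^\T)\R'^{-1/2}\succeq-o_P(1)\I_p ,
\end{equation}
and $z'>z$ is arbitrary.

For $L\ge1$ let $\chi(s)=\min(s^2,L)$. The truncated version of \eqref{eq:grad} is
\[
\G(\uu)=\frac1n\sum_i\rho_i\,\chi(\hat t_i(\uu))\,\x_i .
\]
W.h.p., $\G$ is bounded in norm by $KL$ and is $K\sqrt L$-Lipschitz. It is also even.

\begin{Lemma}[Linearization]\label{lem:lin}
Let $z$ be dominating. Then $e(\uu)\ge-o_P(1)$ on the unit sphere. There is a constant
$\beta>0$ such that, for fixed $L\ge1$ and $r>0$, all unit $\uu$ and all $\|\vv\|\le r$
satisfy
\begin{equation}\label{eq:lin}
-Ke(\uu)-\mathrm{err}\le\uu^\T\H(\w+\vv)\uu-z-\vv^\T\G(\uu)\le-\beta e(\uu)+\mathrm{err},
\end{equation}
where $\mathrm{err}=K(r/L+Lr^2)+o_P(1)$.
\end{Lemma}

\begin{proof}
The first claim follows from \eqref{eq:master}, \eqref{eq:N} and \eqref{eq:transfer}.

Since $g_{\max}<1/\tau$ and $g$ is bounded, we can choose $\beta\in(0,1/4]$ such that
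$g_{\max}-g_i\le(1-2\beta)(\tau^{-1}-g_i)$ for all $i$. We claim that, for all unit $\uu$,
with $\bt=\X^\T\uu$, and all $\bDelta\in\RR^n$ with
$0\le\Delta_i\le(1-2\beta)(\tau^{-1}-g_i)$,
\begin{equation}\label{eq:tail}
\frac1n\sum_i\Delta_i\,(t_i^2-q\sigma_i^2L)_+\le(1-\beta)e(\uu)+\frac KL\|\bDelta\|_n+o_P(1).
\end{equation}
By \eqref{eq:transfer}, with a maximum over $\bDelta$ included in $\Theta$, it suffices to
prove this for feasible pairs. We have
$t_i^2\le(1+\beta)(t_i-\sigma_im_i)^2+(1+1/\beta)\sigma_i^2m_i^2$. Since
$(s-s')_+\le s^2/s'$ for $s\ge0$ and $s'>0$, it follows that
\[
(t_i^2-q\sigma_i^2L)_+\le(1+\beta)(t_i-\sigma_im_i)^2+Km_i^4/L .
\]
By \eqref{eq:master} and $(1+\beta)(1-2\beta)\le1-\beta$, the first term contributes at
most $(1-\beta)e+o_P(1)$. For the second, $|m_i|\le\|\balpha_i\|+K|\xi_i|$, so
$\frac1n\sum_im_i^8\le K$ w.h.p. Cauchy--Schwarz now gives \eqref{eq:tail}.

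Let $\mathbf s=\X^\T\vv$, so that $\|\mathbf s\|_n\le Kr$, and let
$d_i=\ell''(y_i,h_i+s_i)-g_i$. Then $|d_i|\le K\min(|s_i|,1)$ and
$|d_i-\ell'''(y_i,h_i)s_i|\le Ks_i^2$. We have
\[
\uu^\T\H(\w+\vv)\uu=z-e(\uu)+\frac1n\sum_id_i\,q\sigma_i^2\chi(\hat t_i(\uu))
+\frac1n\sum_id_i\,(t_i^2-q\sigma_i^2L)_+ .
\]
The first sum is within $KLr^2$ of $\vv^\T\G(\uu)$. To bound the second from above, use
\eqref{eq:tail} with $\Delta_i=(d_i)_+\le g_{\max}-g_i$. To bound it from below, use
\eqref{eq:tail} with $\Delta_i=|d_i|/K$, for $K$ large enough.
\end{proof}

A \emph{weight} is a real function $\varphi$ of $(\balpha,y)$, possibly depending on $n$,
with $\EE\varphi^4=O(1)$.

\begin{Lemma}[One edge vector]\label{lem:edge}
Let Assumption~\ref{ass:edge} hold. Fix $T>0$, a weight $\varphi$ and a deterministic unit
vector $\btheta$. Uniformly over $\|\uu\|\le T$, each of
\[
(\btheta^\T\uu)^2,\qquad\|\X_0^\T\uu\|_n^2,\qquad\|(\H-\lambda_+\I_p)\uu\|^2,\qquad
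\Big|\frac1n\sum_i\varphi_i\big(\exp(\imath\,\hat t_i(\uu))-\exp(-\|\uu\|^2/2)\big)\Big|^2
\]
is at most $Ke(\uu)+o_P(1)$.
\end{Lemma}

\begin{proof}
The third bound holds because $-o_P(1)\I_p\preceq\lambda_+\I_p-\H\preceq K\I_p$.

For the others, consider a feasible pair. The identity in \eqref{eq:N} now holds with
$z'=z$ and $\R'=\R$, and $\|\bpsi\|^2=1+o_P(1)$. With $\uu_0=\R\bS\bzeta/\|\R\bS\bzeta\|$,
\[
\uu^\T\N\uu=\dist(\R^{-1/2}\uu,\RR\bpsi)^2+o_P(1)\ge\gamma\dist(\uu,\RR\uu_0)^2-o_P(1).
\]
So \eqref{eq:master} gives $\min_\pm\|\uu\pm\uu_0\|^2\le Ke+o_P(1)$. By concentration of
linear and quadratic forms in $\bzeta$, we have $\btheta^\T\uu_0=o_P(1)$ and
$\|\bS^\T\uu_0\|^2=q+o_P(1)$. This proves the first bound for feasible pairs. Letting
$\btheta$ run through an orthonormal basis of $\mathcal V$ proves the second. It follows
that $\|\mm-\sqrt q\,\bxi\|_n^2\le Ke+o_P(1)$. Using the second term of \eqref{eq:master},
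we obtain
\[
\frac1n\sum_i\Big(\frac{t_i}{\sqrt q\,\sigma_i}-\xi_i\Big)^2\le Ke+o_P(1).
\]
Also, $\frac1n\sum_i\varphi_i(\exp(\imath\omega\xi_i)-\exp(-\omega^2/2))=o_P(1)$ uniformly
in $|\omega|\le T$, by the law of large numbers and Lipschitz continuity in $\omega$. By
Cauchy--Schwarz,
\[
\Big|\frac1n\sum_i\varphi_i\Big(\exp\Big(\frac{\imath\omega t_i}{\sqrt q\,\sigma_i}\Big)
-\exp(-\omega^2/2)\Big)\Big|^2\le K\omega^2e+o_P(1).
\]
Now apply \eqref{eq:transfer}, and use $e(\omega\uu)=\omega^2e(\uu)$.
\end{proof}

We write $o_\eta(1)$ for a quantity that, for each fixed $\eta>0$, is w.h.p.\ bounded in
absolute value by a deterministic number that tends to zero with $\eta$.

\begin{Lemma}[Two edge vectors]\label{lem:pair}
Let Assumption~\ref{ass:edge} hold, let $\varphi$ be a weight, and let $\Phi:\RR^2\to\RR$
be continuous. Suppose that $\Phi$ is bounded, or that $\varphi$ is uniformly bounded and
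$\Phi$ grows at most linearly. With $\xi,\xi'$ as in Theorem~\ref{theo:tool},
\[
\sup_{\uu,\uu'\in\cU_\eta}\Big|\frac1n\sum_i\varphi_i
\Big(\Phi\big(\hat t_i(\uu),\hat t_i(\uu')\big)-\EE\Phi(\xi,\xi')\Big)\Big|=o_\eta(1).
\]
\end{Lemma}

\begin{proof}
Writing $\varphi=(1+(\varphi)_+)-(1+(-\varphi)_+)$, we may assume $\varphi\ge1$. For
$|\omega|,|\omega'|\le T$, the parallelogram identity and Lemma~\ref{lem:lin} give
\[
e(\omega\uu+\omega'\uu')=2\omega^2e(\uu)+2\omega'^2e(\uu')-e(\omega\uu-\omega'\uu')
\le4T^2\eta+o_P(1).
\]
Consider the probability measure with masses proportional to $\varphi_i$ at the points
$(\hat t_i(\uu),\hat t_i(\uu'))$. By Lemma~\ref{lem:edge}, applied to
$\omega\uu+\omega'\uu'$, its characteristic function is w.h.p.\ within $KT\sqrt\eta$ of
that of $(\xi,\xi')$ on $[-T,T]^2$, for all $\uu,\uu'\in\cU_\eta$. Take $T=\eta^{-1/4}$.
The possible laws of $(\xi,\xi')$ form a compact family, so L\'evy's continuity theorem
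gives the claim for bounded $\Phi$. If $\varphi$ is bounded, these measures also have
second moments at most $K$, because $\|\X\|\le K\sqrt n$. Functions of linear growth are
then uniformly integrable.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:tool}}

For $\uu,\uu'\in\cU_\eta$, let $\bt=\X^\T\uu$ and $\bt'=\X^\T\uu'$. Let
$\ff=\ff(\uu,\uu')\in\RR^n$ have entries $\rho_iF(\hat t_i(\uu),\hat t_i(\uu'))$, so that
$\|\ff\|_n\le K$. For $\bphi\in\RR^n$ put
\[
\Gamma(\bphi)=\Big\|\frac{\X\bphi}n\Big\|^2-\Big\|\frac{\X_0\bphi}n\Big\|^2
-\frac{\tr\bS\bS^\T}{n}\,\|\bphi\|_n^2 .
\]
Apply Lemma~\ref{lem:pair} with the weight $\rho^2$, and with the coordinates of
$\rho\balpha$ in $\mathcal V$. Since $\EE[\rho\balpha]=\EE[\rho\,\x]$, this gives
\[
\|\ff\|_n^2=\EE[\rho^2]\,\EE[F(\xi,\xi')^2]+o_\eta(1),\qquad
\big\|\X_0\ff/n-\EE[\rho\,\x]\,\EE F(\xi,\xi')\big\|=o_\eta(1).
\]
It therefore suffices to fix $\eps\in(0,1)$ and show that, for small $\eta$, w.h.p.\
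$|\Gamma(\ff)|<2\eps$ for all $\uu,\uu'\in\cU_\eta$.

For a fixed $\bphi$, the variable $\Gamma(\bphi)$ is small outside an event of
exponentially small probability. The vectors $\ff$ form a set of small entropy, but this
set depends on $\Z$, so a union bound is not available. We get around this by resampling
$\Z\bphi$ for $\bphi$ near $\ff$. The resampling makes $\Gamma(\bphi)$ independent of the
new matrix, while $\uu$ and $\uu'$ remain approximate eigenvectors. We then integrate over
$\bphi$.

\paragraph{Step 1: a good event.}
Since $F$ is even, $\EE[\xi F(\xi,\xi')]=\EE[\xi'F(\xi,\xi')]=0$. Use
Lemma~\ref{lem:edge}, and Lemma~\ref{lem:pair} with the weights $\rho\sigma$ and
$\rho\sigma g$. We obtain positive numbers $\eps_\eta$, tending to zero with $\eta$, such
that w.h.p., for all $\uu,\uu'\in\cU_\eta$,
\begin{equation}\label{eq:good}
\|(\H-\lambda_+\I_p)\uu\|\le\eps_\eta,\qquad\|\X_0^\T\uu\|_n\le\eps_\eta,\qquad
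|\langle\ff,\mathbf s\rangle_n|\le\eps_\eta\ \text{ for }
\mathbf s\in\{\bt,\bt',\D\bt,\D\bt'\}.
\end{equation}
Since $\nu(\{\lambda_+\})=0$, there are positive numbers $\pi_\eta\to0$ such that, w.h.p.,
$\H$ has at most $\pi_\eta n/2$ eigenvalues within $\eps_\eta^{1/4}$ of $\lambda_+$. Let
$\mathcal G$ be the event on which this holds, \eqref{eq:good} holds, and
$\|\X\|,\|\X_0\|\le K_0\sqrt n$. For a suitable constant $K_0$, $\PP(\mathcal G)\to1$.

On $\mathcal G$, the function $\Gamma$ is $K$-Lipschitz for $\|\cdot\|_n$ within distance
one of any $\ff$. Fix $\eps_1\in(0,1)$, depending on $\eps$ but not on $\eta$, with
$K\eps_1\le\eps$. Let $V$ be the volume of a $\|\cdot\|_n$-ball of radius $\eps_1$.

\paragraph{Step 2: a failure produces a large set.}
Outside $\mathcal G$, let $\mathcal W$ be empty. On $\mathcal G$, let $\mathcal W$ be the
set of $\bphi$ with $\|\bphi\|_n\ge\eps_1/2$ and $|\Gamma(\bphi)|\ge\eps$ for which there
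are $\uu,\uu'\in\cU_\eta$ such that
\begin{equation}\label{eq:witness}
\|\bphi-\ff\|_n\le\eps_1,\qquad|\langle\bphi,\mathbf s\rangle_n|\le2\eps_\eta\
\text{ for }\mathbf s\in\{\bt,\bt',\D\bt,\D\bt'\}.
\end{equation}
Suppose that $\mathcal G$ holds and $|\Gamma(\ff)|\ge2\eps$ for some pair. Draw $\bphi$
uniformly from the ball of radius $\eps_1$ around $\ff$. Then $|\Gamma(\bphi)|\ge\eps$. For
the four vectors $\mathbf s$, and for $\mathbf s=\ff$, the variable
$\langle\bphi-\ff,\mathbf s\rangle_n$ is centered with variance at most $K/n$. Also,
$\|\bphi-\ff\|_n\ge0.9\,\eps_1$ with probability $1-0.9^n$. Hence, for large $n$,
\begin{equation}\label{eq:large}
\vol\mathcal W\ge V/2 .
\end{equation}

\paragraph{Step 3: a set of small volume.}
For $\Y\in\RR^{p\times n}$, let $\H_\Y=\frac1n\Y\D\Y^\T$. Define $\ff_\Y(\uu,\uu')$ like
$\ff$, with $\Y^\T\uu,\Y^\T\uu'$ in place of $\bt,\bt'$ and with the same
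$\rho_i,\sigma_i$. Call $\Y$ \emph{regular} if $\|\Y\|\le K_1\sqrt n$ and $\H_\Y$ has at
most $\pi_\eta n$ eigenvalues within $\eps_\eta^{1/4}$ of $\lambda_+$. The constant $K_1$
is fixed in Step 4. If $\Y$ is not regular, let $\mathcal T(\Y)$ be empty. Otherwise, let
$\mathcal T(\Y)$ be the union of the balls of radius $\eps_1+\eps_\eta^{1/2}$ around
$\ff_\Y(\uu,\uu')$, over all unit vectors with
\[
\|(\H_\Y-\lambda_+\I_p)\uu\|\le\eps_\eta^{1/2},\qquad
\|(\H_\Y-\lambda_+\I_p)\uu'\|\le\eps_\eta^{1/2}.
\]
Such vectors lie within $\eps_\eta^{1/4}$ of the unit ball of a spectral subspace of
dimension at most $\pi_\eta n$. That ball has a $\pi_\eta$-net with at most
$(3/\pi_\eta)^{\pi_\eta n}$ points, and $\ff_\Y$ is $K$-Lipschitz into $\|\cdot\|_n$. Thus,
for every $\Y$ and all small $\eta$,
\begin{equation}\label{eq:small}
\vol\mathcal T(\Y)\le\Big(\frac3{\pi_\eta}\Big)^{2\pi_\eta n}
\Big(1+\frac{K(\eps_\eta^{1/4}+\pi_\eta)}{\eps_1}\Big)^nV=\exp(\omega_\eta n)\,V ,
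\end{equation}
where $\omega_\eta\to0$ as $\eta\to0$.

\paragraph{Step 4: resampling.}
Condition on $\cF$, and assume $\|\X_0\|\le K_0\sqrt n$, since otherwise $\mathcal W$ is
empty. Fix $\bphi$ with $\eps_1/2\le\|\bphi\|_n\le K$; no other $\bphi$ can belong to
$\mathcal W$. Let $\hat\bphi=\bphi/\|\bphi\|$. We have
\[
\X\bphi/n=\X_0\bphi/n+\|\bphi\|_n\,\bS\Z\hat\bphi/\sqrt n .
\]
So $\Gamma(\bphi)$ is a centered quadratic polynomial in the standard Gaussian vector
$\Z\hat\bphi$. The Gaussian tail bound and Bernstein's inequality give, for large $n$,
\begin{equation}\label{eq:conc}
\PP(|\Gamma(\bphi)|\ge\eps\mid\cF)\le\exp(-c_\eps n),
\end{equation}
where $c_\eps>0$ depends neither on $\bphi$ nor on $\eta$.

Take a fresh standard Gaussian vector $\bzeta'\in\RR^p$ and set
\[
\Y=\X+\mathbf d\hat\bphi^\T,\qquad
\mathbf d=\bS(\bzeta'-\Z\hat\bphi)=\bS\bzeta'+\X_0\hat\bphi-\X\hat\bphi .
\]
This replaces $\Z\hat\bphi$ by $\bzeta'$. Given $\cF$, the matrix $\Y$ has the law of $\X$
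and is independent of $\Gamma(\bphi)$.

Fix a realization of $\X$ for which $\bphi\in\mathcal W$, with $\uu,\uu'$ as in
\eqref{eq:witness}. For large $n$, with probability at least $1/2$ over $\bzeta'$, we have
$\|\bS\bzeta'\|\le K\sqrt n$ and $|\uu^\T\bS\bzeta'|,|\uu'^\T\bS\bzeta'|\le\eps_\eta\sqrt n$.
On this event $\|\mathbf d\|\le K\sqrt n$, so $\|\Y\|\le K_1\sqrt n$ for a suitable $K_1$.
Since $\H_\Y-\H$ has rank at most two, $\Y$ is regular. By \eqref{eq:witness}, both
$|\hat\bphi^\T\bt|$ and $|\hat\bphi^\T\D\bt|$ are at most $4\eps_\eta\sqrt n/\eps_1$.
Together with \eqref{eq:good}, this gives
\begin{align*}
\|\Y^\T\uu-\bt\|_n&=|\mathbf d^\T\uu|/\sqrt n\le K\eps_\eta/\eps_1,\\
\|(\H_\Y-\H)\uu\|&=\tfrac1n\big\|\Y\D(\Y^\T\uu-\bt)+\mathbf d\,\hat\bphi^\T\D\bt\big\|
\le K\eps_\eta/\eps_1 .
\end{align*}
The same bounds hold for $\uu'$, and hence
$\|\ff_\Y(\uu,\uu')-\ff\|_n\le K\eps_\eta/\eps_1$. For $\eta$ so small that
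$\eps_\eta+K\eps_\eta/\eps_1\le\eps_\eta^{1/2}$, we conclude that
$\bphi\in\mathcal T(\Y)$. By independence and \eqref{eq:conc},
\[
\PP(\bphi\in\mathcal W\mid\cF)
\le2\,\PP\big(\bphi\in\mathcal T(\Y),\ |\Gamma(\bphi)|\ge\eps\mid\cF\big)
\le2\exp(-c_\eps n)\,\PP(\bphi\in\mathcal T(\X)\mid\cF).
\]
Integrate over $\bphi$, take expectations, and use \eqref{eq:large} and \eqref{eq:small}.
The probability that $\mathcal G$ holds and $|\Gamma(\ff)|\ge2\eps$ for some pair is at
most $4\exp((\omega_\eta-c_\eps)n)$. This tends to zero once $\eta$ is small. \qed

\subsection{Proof of Theorem~\ref{theo:main}}

Put $\tilde\G(\uu)=\G(\uu)-\G_0$. Apply Theorem~\ref{theo:tool} to the sums and differences
of the functions $1$, $\chi(s)-1$ and $\chi(s')-1$, and polarize. Note that
$\EE(\chi(\xi)-\xi^2)^2\le K/L^2$ and $\EE[(\xi^2-1)(\xi'^2-1)]=2(\uu^\T\uu')^2$. Thus for
every $L$ there is $\eta>0$ such that, w.h.p., for all $\uu,\uu'\in\cU_\eta$,
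\begin{equation}\label{eq:gram}
\big|\|\G_0\|^2-A\big|+\big|\G_0^\T\tilde\G(\uu)\big|
+\big|\tilde\G(\uu)^\T\tilde\G(\uu')-B(\uu^\T\uu')^2\big|\le K/L .
\end{equation}

We choose in turn an integer $J\ge2k$, a large $L$, the corresponding $\eta$, and a small
$r\le L^{-2}$. Then $\mathrm{err}\le Kr/L$ w.h.p.\ in \eqref{eq:lin}. We write $\iota$ for
any number of the form $K_kJ^{-1/2}+K_JL^{-1/2}$. Our choices can make $\iota$ arbitrarily
small, and we assume $\iota\le1$.

Let $\mathcal S$ be the span of the top $J$ eigenvectors of $\H$. Since
$\lambda_+\in\supp\nu$, we have $\lambda_J(\H)\ge\lambda_+-o_P(1)$. So $e(\uu)=o_P(1)$ on
the unit sphere of $\mathcal S$, and this sphere is w.h.p.\ contained in $\cU_\eta$. The
rest of the argument is deterministic on the events obtained so far.

\paragraph{Lower bound on $b_k$.}
Identify $\mathcal S$ with $\RR^J$. Fix unit vectors $\oo_l\in\RR^J$, depending only on
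$J$, such that the matrices $\oo_l\oo_l^\T$ form a basis of the symmetric matrices. Define
a linear map by $\Psi(\oo_l\oo_l^\T)=\tilde\G(\oo_l)$. By \eqref{eq:gram}, for any unit
vectors $\uu_l\in\mathcal S$ and scalars $c_l$,
\[
\Big|\big\|\textstyle\sum_lc_l\tilde\G(\uu_l)\big\|^2
-B\big\|\sum_lc_l\uu_l\uu_l^\T\big\|_F^2\Big|\le\dfrac KL\big(\sum_l|c_l|\big)^2 .
\]
Expanding in the basis has two consequences. First,
$\|\tilde\G(\uu)-\Psi(\uu\uu^\T)\|\le K_JL^{-1/2}$ for every unit $\uu\in\mathcal S$.
Second, for large $L$, the map $\Psi$ has norm at most $\sqrt{2B}$ with respect to the
Frobenius norm.

Given $\|\vv\|\le r$, let $\W=\Psi^*(\vv)$, where $\Psi^*$ is the adjoint. Then
$\|\W\|_F\le\sqrt{2B}\,r$, so $\lambda_k(\W)\ge-r\sqrt{2B/(J-k+1)}$. By \eqref{eq:lin},
every unit $\uu\in\mathcal S$ satisfies
\[
\uu^\T\H(\w+\vv)\uu\ge\lambda_++a(\vv)+\uu^\T\W\uu-\iota r .
\]
The Courant--Fischer theorem gives $b_k(\vv)\ge-\iota r$.

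\paragraph{The quadratic bound, and part (iii).}
Let $\uu_1,\dots,\uu_k$ be orthonormal top eigenvectors of $\H(\w+\vv)$. By the previous
step their eigenvalues are at least $\lambda_+-Kr$. The upper bound in \eqref{eq:lin} gives
\begin{equation}\label{eq:deficit}
\beta e(\uu_j)\le(K+\|\G(\uu_j)\|)\,r\le KLr .
\end{equation}
So $\uu_j\in\cU_\eta$ when $r$ is small. By \eqref{eq:gram}, the Gram matrix of the $k+1$
vectors $\G_0/\sqrt A$ and $\tilde\G(\uu_j)/\sqrt B$ is within $K_k/L$ of the identity in
spectral norm. Therefore
\[
\frac{a(\vv)^2}A+\frac1B\sum_{j\le k}\big(\vv^\T\tilde\G(\uu_j)\big)^2
\le(1+K_k/L)\,\|\vv\|^2 .
\]
The previous step and \eqref{eq:lin} also give
$-\iota r\le b_j(\vv)\le\vv^\T\tilde\G(\uu_j)+\iota r$. This proves (i), with $\iota$ in
place of $\eps$. Next, \eqref{eq:gram} shows that $\|\G(\uu_j)\|\le K$, so
\eqref{eq:deficit} improves to $e(\uu_j)\le Kr$. Lemma~\ref{lem:edge} then gives (iii).

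\paragraph{Part (ii).}
Now let $\uu_1,\dots,\uu_k$ be orthonormal top eigenvectors of $\H$. Take
\[
\vv=\frac1{1+K_k/L}\Big(\frac aA\,\G_0+\sum_{j\le k}\frac{b_j}B\,\tilde\G(\uu_j)\Big).
\]
By \eqref{eq:gram}, $\|\vv\|^2\le a^2/A+\sum_jb_j^2/B\le r^2$ and $|a(\vv)-a|\le\iota r$.
For a unit vector $\uu$ in the span of $\uu_1,\dots,\uu_j$, \eqref{eq:gram} also gives
\[
\vv^\T\tilde\G(\uu)\ge\sum_{l\le j}b_l(\uu_l^\T\uu)^2-\iota r\ge b_j-\iota r .
\]
By \eqref{eq:lin} and Courant--Fischer, $b_j(\vv)\ge b_j-\iota r$ for each $j\le k$. On the
other hand, (i) and the bound on $\|\vv\|$ give
$\sum_jb_j(\vv)^2\le\sum_jb_j^2+\iota r^2$. Since $0\le b_j\le Kr$,
\[
\sum_j(b_j(\vv)-b_j)^2=\sum_j\big(b_j(\vv)^2-b_j^2\big)-2\sum_jb_j\,(b_j(\vv)-b_j)
\le\iota r^2 .
\]
Choosing $J$ and $L$ so that $\iota\le\min(\eps,\eps^2)$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{theo:spike}}

Let $\uu_1$ be the top unit eigenvector of $\H$. Take $L=r^{-1/2}$ and
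$\G_\star=\G(\uu_1)$, so that $\mathrm{err}\le Kr^{3/2}$ w.h.p. Since $e(\uu_1)=o_P(1)$,
the lower bound on $\lambda_1(\H(\w+\vv))$ follows from \eqref{eq:lin} at $\uu_1$. For a
unit vector $\uu$, let $d=\min_\pm\|\uu\pm\uu_1\|$. The spectral gap gives
$e(\uu)\ge\gamma d^2/2-o_P(1)$, and $\|\G(\uu)-\G_\star\|\le K\sqrt L\,d$. By
\eqref{eq:lin}, w.h.p.,
\[
\uu^\T\H(\w+\vv)\uu-z-\G_\star^\T\vv\le K\sqrt L\,rd-\beta\gamma d^2/2+Kr^{3/2}
\le KLr^2+Kr^{3/2}.
\]
Since $Lr^2=r^{3/2}$, this is the required upper bound. \qed

\subsection{Proof of Theorem~\ref{theo:convex}}

\paragraph{Part (i).}
Choose $\tau<1/|g_{\min}|$ such that $\kappa=\EE[g/(1+\tau g)]$ satisfies $\tau\kappa>c$.
For the loss $-\ell$ we have $-\M_\tau=\EE[\frac g{1+\tau g}\x\x^\T]$. This matrix is
uniformly positive definite, because $\PP(g>0)>0$ and $\PP(|\uu^\T\x|\le s)\le Ks$ for unit
$\uu$. It differs from $\kappa\C$ by a matrix of rank at most three. Hence
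$\frac1n\tr\C(-\M_\tau)^{-1}\to c/\kappa<\tau$. For small $\eps>0$, the level $z=-2\eps$ is
therefore dominating for $-\ell$. Lemma~\ref{lem:lin} with $L=1$ and $r\le1$ gives
\[
-\uu^\T\H(\w+\vv)\uu\le-2\eps+Kr+o_P(1)
\]
for all unit $\uu$ and all $\|\vv\|\le r$. It remains to take $r$ small.

\paragraph{Part (ii).}
Choose $0<\gamma_1<\gamma_2<|g_{\min}|$ with $\EE[g/(g+\gamma_1)]<c$. Let
$\delta=\delta(-2\eps)$ and $\kappa=\EE[g/(1+\delta g)]$. By \eqref{eq:delta},
\[
\EE\Big[\frac{\delta g}{1+\delta g}\Big]=\kappa\delta
=\frac pn-\frac{2\eps}n\tr(\kappa\C+2\eps\I_p)^{-1}\ge\frac pn-2\eps\|\C^{-1}\|\delta .
\]
For small $\eps$ and large $n$, this rules out $\delta\le1/\gamma_1$. Fix such an $\eps$.

By continuity of $\ell''$, there is $h'$ such that the event
$\{\ell''(y,h')\le-\gamma_2,\ |h|\le K\}$ has positive probability. Let $I$ consist of the
first $k$ samples for which it occurs. These exist w.h.p., and $I$ is $\cF$-measurable. Let
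$\X_I$ be the matrix of these samples, and set
\[
\vv=\X_I(\X_I^\T\X_I)^{-1}(h'-h_i)_{i\in I}.
\]
By Bernstein's inequality and a union bound, all entries of
$\frac1n\X^\T\X-\frac{\tr\C}n\I_n$ are uniformly $o_P(1)$. Hence
$\|\vv\|\le K_k/\sqrt n$ w.h.p., and $\max_{j\notin I}|\vv^\T\x_j|=o_P(1)$. For $i\in I$ we
have $(\w+\vv)^\T\x_i=h'$. With $\H_{-I}=\frac1n\sum_{j\notin I}g_j\x_j\x_j^\T$, it follows
that
\[
\H(\w+\vv)\preceq\H_{-I}-\frac{\gamma_2}n\X_I\X_I^\T+o_P(1)\I_p .
\]
Given $\cF$, the bounded matrix $\Q=(\H_{-I}+2\eps\I_p)^{-1}$ is independent of $\X_I$. It
differs from $(\H+2\eps\I_p)^{-1}$ by rank at most $k$, and
$\max_i\|\balpha_i\|/\sqrt n=o_P(1)$. Concentration of quadratic forms gives
$\boldsymbol\Sigma=\frac1n\X_I^\T\Q\X_I=\delta\I_k+o_P(1)$. Since
$\gamma_2\delta>\gamma_2/\gamma_1>1$, w.h.p.\ every $\uu=\Q\X_I\oo$ with $\oo\ne\zo$
satisfies
\[
\uu^\T\Big(\H_{-I}+2\eps\I_p-\frac{\gamma_2}n\X_I\X_I^\T\Big)\uu
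=n\,\oo^\T(\boldsymbol\Sigma-\gamma_2\boldsymbol\Sigma^2)\oo<0 .
\]
These vectors span a space of dimension $k$. So $\H(\w+\vv)$ has $k$ eigenvalues below
$-2\eps+o_P(1)$. \qed

\section{Derivations for specific models}\label{app:models}

\subsection{Derivation of Corollary~\ref{coro:logistic}}

Here $g=1/(4\cosh^2(h/2))$, $\ell'''=-g\tanh(h/2)$ and $g_{\max}=1/4$. The function
$\tau\mapsto c/\tau+\EE[g\sigma]$ is strictly convex on $(0,4)$. Its derivative
$-c/\tau^2+\EE[g^2\sigma^2]$ tends to $-\infty$ at $0$. It tends to $+\infty$ at $4$,
because $1-4g=\tanh^2(h/2)$ and $h$ has positive density at zero. So the function has a
unique interior minimizer $\tau$.

The measure $\nu$ is a generalized Mar\v{c}enko--Pastur law, whose Stieltjes transform
$m(z)$ has inverse $z=-1/m+\EE[g/(1+cgm)]$. With $m=-\tau/c$, this is the function above.
By \cite{sc}, the right endpoint of the support is its value at the critical point, and
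$\nu$ has no atom away from zero. Thus $\lambda_+=c/\tau+\EE[g\sigma]$. Finally,
\[
\M_\tau=\EE[g\sigma]\,\I_p
+\EE\Big[g\sigma\Big(\frac{h^2}{\|\w\|^2}-1\Big)\Big]\frac{\w\w^\T}{\|\w\|^2}.
\]
The last expectation is nonpositive, since $g\sigma$ is a decreasing function of $h^2$. So
$\lambda_+\I_p-\M_\tau$ equals $(c/\tau)\I_p$ plus a positive semidefinite matrix of rank
at most one. This gives the required lower bound, $\frac1n\tr\R\to\tau$, and $q\to1$.

\subsection{Derivation of Corollary~\ref{coro:offset}}

Here $g$ is the constant $g_0=1/(4\cosh^2(h_0/2))$, so $\H=\frac{g_0}n\X\X^\T$ and
$\lambda_+=g_0(1+\sqrt c)^2$. Also $\M_\tau=g_0\sigma(\I_p+\bmu\bmu^\T)$.

If $\vartheta<\sqrt c$, take $\tau g_0=\sqrt c/(1+\sqrt c)$, so that $\sigma=1+\sqrt c$.
The hypothesis on $h_0$ gives $\tau g_{\max}<1$. We have
$\lambda_+\I_p-\M_\tau=g_0\sigma(\sqrt c\,\I_p-\bmu\bmu^\T)$, which is uniformly positive
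definite, and $\frac1n\tr\R\to\sqrt c/(g_0\sigma)=\tau$. Thus Assumption~\ref{ass:edge}
holds, with $q\to1$ and $|\rho|\to\lambda_+|\tanh(h_0/2)|$. Since
$A=\rho^2(\vartheta+p/n)$ and $B=2\rho^2p/n$, the formulas follow from
Corollary~\ref{coro:rates}.

If $\vartheta>\sqrt c$, then $\lambda_1(\H)\to z=g_0(1+\vartheta)(1+c/\vartheta)>\lambda_+$
by \cite[Corollary 1]{lm}, and $\lambda_2(\H)\le\lambda_++o_P(1)$ by interlacing. Take
$\tau g_0=c/(c+\vartheta)$, so that $\sigma=1+c/\vartheta$. This $\tau$ is smaller than the
previous one, so $\tau g_{\max}<1$. We have
$z\I_p-\M_\tau=g_0\sigma(\vartheta\I_p-\bmu\bmu^\T)\succeq\zo$. For $z'>z$,
\[
\frac1n\tr(z'\I_p-\M_\tau)^{-1}\to\frac c{z'-z+g_0(\vartheta+c)}<\tau .
\]
Hence $z$ is dominating, and Theorem~\ref{theo:spike} applies.

\end{document}
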